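\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}
\newcommand{\cP}{\mathcal P}
\newcommand{\cD}{\mathcal D}
\newcommand{\wh}{\widehat}
\newcommand{\eps}{\varepsilon}

\title{\textbf{The Cost of Few Sampling Stages: Bounded-Width Confidence Intervals for the Gini Index Under Heavy-Tailed Incomes}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For light-tailed incomes, two stages of a complex household survey give a bounded-width confidence interval for the Gini index as cheaply, to first order, as purely sequential sampling. We determine what a limit on the number of stages costs when the tail may be as heavy as a Pareto tail of index $\beta\in(1,2)$. Put $\rho=(2-\beta)/\beta$. For width $\omega$, the best $J$-stage procedure exceeds the oracle sample size by a worst-case factor of exact order $\omega^{-2\rho^J/(1-\rho^J)}$, uniformly in $J$. Hence $\log\log(1/\omega)/\log(1/\rho)+O(1)$ stages are necessary and sufficient to reach the oracle order. Our procedure has guaranteed coverage at every width. The lower bound covers all estimators and stopping rules, and persists when only pointwise asymptotic validity is required. We also construct one procedure, needing no knowledge of the population, whose sample size and coverage come within any prescribed $\eps$ of their ideal values in every stable domain of attraction of index above one. It uses $O(\log\log(1/\omega))$ stages. Even for a known index below two, this order cannot be reduced, and no procedure has a sample size asymptotic to the oracle size.
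\end{abstract}

\section{Introduction}
Statistical agencies summarize income inequality by the Gini index and estimate it from household surveys. If income has distribution function $F$, tail $\bar F=1-F$ and mean $\mu$, the index is
\begin{equation}\label{gini}
G=1-\frac{\nu}{\mu},\qquad \nu=\int_0^\infty \bar F(x)^2\,dx .
\end{equation}
The number of clusters needed for a confidence interval of prescribed width $\omega$ depends on $F$, so it must be learned during the survey. The classical methods are the two-stage rule of Stein (1945) and the purely sequential rule of Chow and Robbins (1965); see also Hall (1981) for three stages. Darku et al.\ (2020) adapted the first two to the Gini index under stratified cluster sampling. Shivam, Chattopadhyay and Hazra (2026) added sub-stratification by affluence. Under moment conditions beyond the second, they established asymptotic consistency and first-order efficiency for both rules, and they recommend the two-stage rule when few rounds of fieldwork are possible.

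These moment conditions exclude a case of practical importance. Fitted Pareto indices of top incomes can lie below two (Atkinson et al., 2011), and the variance is then infinite. The sample Gini index has a stable limit in that case (Fontanari et al., 2018; Beare and Kaji, 2026). For a mean at a fixed sample size, Romano and Wolf (1999) obtain valid intervals by subsampling, and Hammouda et al.\ (2026) study optimal nonasymptotic lengths. Mason (2004) treats the Chow--Robbins rule in the domain of attraction of the normal law. The closest work is that of Blanchet, Glynn and Yang (2026), who obtain asymptotically exact fixed-width intervals under stable limits, also for dependent data. Their rule is checked after every observation, and its normalized stopping time has a random limit.

This leaves a survey planner with two questions. How many clusters are needed when the tail may be heavy? And in how few rounds can they be collected?

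\subsection{Contribution of this article}
We answer both questions. For every $J$ we find, up to a constant independent of $J$, the smallest factor by which a valid $J$-stage procedure must oversample. This determines the number of stages needed for the optimal order of sample size up to an additive constant. With two stages the factor is a power of $1/\omega$, so the first-order equivalence of two-stage and purely sequential sampling fails, whatever estimator is used. We then show that efficiency and consistency extend to all stable domains of attraction of index above one within any tolerance $\eps>0$, and that efficiency does not extend with $\eps=0$.

Several ideas are borrowed. Our benchmark is a smooth version of the $K$-function of Klass (1976). Sample sizes adapted to the individual distribution appear in Dagum et al.\ (2000), and lower bounds by tilting a given law in Dang et al.\ (2023). Grids with geometrically converging exponents, and the resulting $\log\log$ counts, are familiar from batched bandits (Perchet et al., 2016; Gao et al., 2019). The selection of a model class from pilot data follows the approach of Dembo and Peres (1994), and the median of independent estimates goes back to Nemirovski and Yudin (1983).

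Section 2 describes the design and Section 3 the procedures. Section 4 states the results, Section 5 discusses them, and Section 6 concludes. All proofs are in the Appendix.

\section{Complex survey design and estimator of the Gini index}
We use the design of Shivam et al.\ (2026). Stratum $s=1,\dots,S$ contains a known share $\pi_s$ of the households. Clusters are drawn with replacement and with probability proportional to size. In a selected cluster with $M_{sc}$ households, $k$ are drawn from each of two sub-strata, of sizes $M_{sc1}$ and $M_{sc2}$. The \emph{record} of the cluster consists of these sizes and the $2k$ incomes.

Write the allocation proportions as $d_s/d$, with positive integers $d_s$ and $d=\sum_sd_s$. A \emph{block} consists of $d_s$ clusters from each stratum $s$. Sample sizes are counted in blocks. A household in sub-stratum $b$ has weight $\pi_sM_{scb}/(d_skM_{sc})$, so the weights $W_{ih}$ of the incomes $X_{ih}$ in block $i$ sum to one. Put
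\[
F_i(x)=\sum_hW_{ih}\mathbf 1(X_{ih}\le x),\qquad Y_i=\sum_hW_{ih}X_{ih},\qquad Z_i=\max_hX_{ih}.
\]
Then $F=EF_i$ and $\mu=EY_i$. Substituting $\wh F_n=n^{-1}\sum_{i\le n}F_i$ in \eqref{gini} gives $\wh\mu_n$, $\wh\nu_n$ and $\wh G_n$. For continuous $F$, this $\wh G_n$ differs from the estimator of Shivam et al.\ by at most $1/n$.

A \emph{population} $P$ specifies the law of a record in each stratum. Since $\omega\to0$, we work with a superpopulation and put no ceiling on the number of clusters.

\medskip\noindent\textbf{Assumptions:}

\noindent AN1. Records are independent, and identically distributed within each stratum. Dependence within a record is arbitrary.

\noindent AN2. Incomes are positive and $\mu<\infty$.

\noindent AN3. All weights are at least a constant $w_0>0$.

\medskip\noindent\textbf{Notations:}

\noindent N1. Let $q(b)=E\{Y^2/(Y+b)\}$. This function decreases from $\mu$ to $0$, while $bq(b)$ increases to $EY^2$. For $0<\omega\le1/2$, define the \emph{benchmark} $C=C(P,\omega)$ by
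\begin{equation}\label{C}
q(C\omega\mu)=\omega\mu .
\end{equation}
Since $\mu^2/(\mu+b)\le q(b)\le EY^2/b$,
\begin{equation}\label{Cb}
(1-\omega)\omega^{-2}\le C\le EY^2/(\mu\omega)^2 .
\end{equation}
The order of $C$ is $\omega^{-2}$ under finite variance, and $\omega^{-\beta/(\beta-1)}$ for a Pareto tail of index $\beta\in(1,2)$.

\noindent N2. For $1<\beta<2$ and $K\ge1$, let $\cP(\beta,K)$ be the class of populations with
\begin{equation}\label{class}
q(\lambda b)\le K\lambda^{1-\beta}q(b)\qquad\text{for all }b\ge\mu,\ \lambda\ge1 .
\end{equation}
This says that at no scale is the tail heavier than a Pareto tail of index $\beta$. Any population with finite variance belongs to the class for large $K$. By Lemma \ref{Ltail}, so does any population with $\bar F(x)\sim cx^{-\beta'}$ and $\beta'\ge\beta$. Some restriction is needed for guaranteed coverage, as it is for a mean (Bahadur and Savage, 1956). Put
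\[
\gamma=1-\frac1\beta,\qquad \rho=\frac{2-\beta}{\beta},\qquad R_J(\omega)=\omega^{-2\rho^J/(1-\rho^J)} .
\]

\noindent N3. Let $U_i=\int_0^\infty\bar F\,\bar F_i\in[0,\mu]$. The influence value of block $i$ is
\[
\psi_i=\{(1-G)(Y_i-\mu)-2(U_i-\nu)\}/\mu ,
\]
and $\xi^2=E\psi_1^2\le\infty$. Put $\kappa=\xi\mu/(EY^2)^{1/2}$ if $EY^2<\infty$, and $\kappa=1-G$ otherwise.

\noindent N4. For $1<\beta\le2$, let $\cD_\beta$ be the class of populations with $\xi>0$ for which $Y$ is in the domain of attraction of a stable law of index $\beta$. Let $\zeta_\beta$ be the stable variable with $Ee^{-t\zeta_\beta}=\exp\{t^\beta/\Gamma(\beta+1)\}$ for $t\ge0$, so that $\zeta_2$ is standard normal. Fix $\alpha\in(0,1)$ and define $z_\beta$ by $P(|\zeta_\beta|\le z_\beta)=1-\alpha$. For $P\in\cD_\beta$ put
\[
C^*=(2\kappa z_\beta)^{\beta/(\beta-1)}\,C .
\]
By Lemma \ref{Lstable}, $C^*$ is the \emph{oracle size}: the fixed sample size at which $\wh G_n\pm\omega/2$ has limiting coverage $1-\alpha$. Under finite variance, $C^*\sim4z_2^2\xi^2/\omega^2$, which is the optimal size of Shivam et al.

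\section{Sequential Procedures}
A \emph{procedure} of width $\omega$ chooses cumulative sample sizes $N_1\le N_2\le\dots\le N_T=N$ and reports a closed interval $I$ of length at most $\omega$. The size $N_1$ does not depend on the data. After stage $j$, the decision to stop, and the choice of $I$ or $N_{j+1}$, depend on the first $N_j$ blocks. Independent randomization is allowed throughout. The \emph{coverage} is $P(G\in I)$, and $T$ is the number of stages.

A survey that allocates $n$ clusters among the strata in any adaptive way sees only part of the first $n$ blocks. Our lower bounds on sample size and stages therefore apply to such surveys too, with $N$ counting clusters.

\subsection{The $J$-stage procedure}\label{SJ}
Fix $\beta$, $K$, $J$ and a constant $A\ge1$, and write $R=R_J(\omega)$. Deal the blocks in turn into $\ell=\lceil2/(\beta-1)\rceil$ sub-samples. When each has $n$ blocks, solve \eqref{C} for the empirical law of $Y$ in each sub-sample. Let $\wh C_n$ be the smallest of the $\ell$ solutions.

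Stage $j$ brings each sub-sample to size $n_j$, beginning with $n_1=\lceil AR/\omega^2\rceil$. After stage $j$,
\begin{equation}\label{rule}
\text{stop if }j=J\text{ or }n_j\ge AR\,\wh C_{n_j};\qquad\text{otherwise set }n_{j+1}=\lceil2AR\,\wh C_{n_j}\rceil .
\end{equation}
Report $\wh G_N\pm\omega/2$, computed from all $N=\ell n_T$ blocks. This is an iterated two-stage rule. Taking the minimum over sub-samples prevents one very rich household from triggering a huge next stage.

\subsection{The calibrated procedure}\label{SC}
This procedure takes only $\omega$, $\alpha$ and a tolerance $\eps>0$ as input. From a group of $g$ blocks, compute the empirical versions $\wh q$, $\wh\mu$, $\wh\psi_i$, put $t=\wh\mu\log g$, and set
\[
\wh\beta=1+\log_2\frac{\wh q(t)}{\wh q(2t)},\qquad \wh\kappa^2=\frac{\wh\mu^2\sum\wh\psi_i^2}{\sum Y_i^2}.
\]
Let $\wh K$ be the least integer $K\ge2$ with $\wh q(\lambda b)\le K\lambda^{-1/K}\wh q(b)$ whenever $\wh\mu\le b\le\lambda b\le t$.

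\begin{enumerate}
\item Take a pilot of $g=\lceil\omega^{-1/2}\rceil$ groups of $g$ blocks. Replace each of $\wh\beta,\wh\kappa,\wh K$ by its lower median over the groups. Choose $A$ and $\Lambda$ as the functions of $(\wh K,\alpha,\eps)$ specified in the proof of Theorem \ref{T4}.
\item Put $\omega'=\Lambda\omega/(2\wh\kappa z_{\wh\beta})$. On new blocks, run the procedure of Section \ref{SJ} at width $\omega'$ for the class $\cP(1+1/\wh K,\wh K)$. Use the least $J\ge1$ with $\rho^J\log(1/\omega')\le1$, where $\rho$ belongs to this class. Let $\wh C$ be the final value of $\wh C_{n_j}$.
\item If the total sample is smaller than $\lceil\Lambda^{\wh\beta/(\wh\beta-1)}\wh C\rceil$, enlarge it to that size. Report $\wh G_N\pm\omega/2$.
\end{enumerate}
As a safeguard, stop and report at once if $\omega'\notin(0,1/2]$, or if a stage after the pilot would take the total above $\exp(\omega^{-1/4})$.

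\section{Results}
The main theorem gives the cost of being limited to $J$ stages.

\begin{theorem}\label{T1}
Let $1<\beta<2$ and $0<\alpha<1$.

(i) For each $K\ge1$ there are $A$ and $D$, depending only on $(\beta,K,\alpha)$, such that procedure \eqref{rule} satisfies
\[
P(G\in I)\ge1-\alpha\qquad\text{and}\qquad EN\le D\,R_J(\omega)\,C(P,\omega)
\]
for all $J\ge1$, all $\omega\in(0,1/2]$ and all $P\in\cP(\beta,K)$.

(ii) There is $K_0$, depending only on $\beta$ and the design, and there are $c,\omega_0>0$, such that the following holds for all $K\ge K_0$, $J\ge1$ and $\omega\le\omega_0$. Every procedure with at most $J$ stages and coverage at least $1-\alpha$ on $\cP(\beta,K)$ satisfies
\[
\sup_{P\in\cP(\beta,K)}\frac{EN}{C(P,\omega)}\ge c\,R_J(\omega).
\]
\end{theorem}

Since $R_J(\omega)$ is bounded exactly when $\rho^J\log(1/\omega)$ is bounded, we obtain the following.

\begin{corollary}
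Let $K\ge K_0$ and let $M$ be a sufficiently large constant. The least number of stages that permits coverage $1-\alpha$ and $EN\le MC$ throughout $\cP(\beta,K)$ is $J_\beta(\omega)+O(1)$ as $\omega\to0$, where
\[
J_\beta(\omega)=\frac{\log\log(1/\omega)}{\log\{\beta/(2-\beta)\}} .
\]
\end{corollary}

Sequential intervals are usually judged one population at a time, as $\omega\to0$. The lower bound survives under this weaker requirement.

\begin{theorem}\label{T2}
Let $K\ge K_0$ and let $M(\omega)$ be any positive function. Suppose that, for each fixed $P\in\cP(\beta,K)$, a family of procedures has $\liminf_{\omega\to0}P(G\in I)\ge1-\alpha$ and $EN=O(M(\omega)C)$. Then for every $\eps>0$ there are $c>0$ and a population $P\in\cP(\beta,K)$, with $\bar F(x)\sim c'x^{-\beta}$ for some $c'>0$, such that for all small $\omega$,
\[
P(T\le J)\le\alpha+\eps\qquad\text{for every $J$ with }M(\omega)\le cR_J(\omega).
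\]
In particular, if $M\equiv1$, then $T\ge J_\beta(\omega)-O(1)$ with probability at least $1-\alpha-\eps$.
\end{theorem}

The next result shows that $C$ is the right benchmark for each individual population, however many stages are allowed.

\begin{theorem}\label{T3}
Let $\alpha<1/2$, and let $P\in\cP(\beta,K)$ have $0<\xi\le\infty$. Every family of procedures with coverage at least $1-\alpha$ on $\cP(\beta,4^dK)$ satisfies $\liminf_{\omega\to0}EN/C>0$ under $P$.
\end{theorem}

The last two theorems concern the leading constant, and no class $\cP(\beta,K)$ is given in advance.

\begin{theorem}\label{T4}
Let $\eps>0$. For every $\beta\in(1,2]$ and every $P\in\cD_\beta$, the calibrated procedure satisfies
\[
\limsup_{\omega\to0}E\left|\frac N{C^*}-1\right|\le\eps,\qquad
\limsup_{\omega\to0}\bigl|P(G\in I)-(1-\alpha)\bigr|\le\eps ,
\]
and $P\{T\le D\log\log(1/\omega)\}\to1$ for some $D=D(P)$. If $EY^2<\infty$, both upper limits are zero and $P(T\le4)\to1$.
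\end{theorem}

\begin{theorem}\label{T5}
Fix $\beta\in(1,2)$, which the procedures may use.

(i) Suppose that a family of procedures has $\liminf_{\omega\to0} P(G\in I)\ge1-\alpha$ and $EN=O(C^*)$ for each $P\in\cD_\beta$. Then for every $\eps>0$ there are $P\in\cD_\beta$ and $c>0$ with $P\{T\ge c\log\log(1/\omega)\}\ge1-\alpha-\eps$ for all small $\omega$.

(ii) No family of procedures, purely sequential ones included, has $N/C^*\to1$ in probability for every $P\in\cD_\beta$.
\end{theorem}

\section{Discussion on the Effect of the Number of Stages}
The exponent $\rho$ has a simple explanation. After $n$ blocks from a Pareto population, the richest household seen has income of order $n^{1/\beta}$. The tail might end just above that level, in which case about $n^\rho/\omega^2$ blocks would suffice. A procedure that may oversample by at most a factor $M$ can therefore move from $n$ only to about $Mn^\rho/\omega^2$. If the tail does continue, the procedure must reach $\omega^{-\beta/(\beta-1)}$. Doing so in $J$ such moves forces $M$ to be at least of order $R_J(\omega)$.

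Table \ref{tab} lists the exponents. Each added stage multiplies the exponent by less than $\rho$, so a few extra rounds remove most of the loss unless $\beta$ is close to one. The exponents do not depend on $S$, on $k$ or on the allocation. Thus sub-stratification with weights bounded below changes only the constants.

\begin{table}[ht]
\centering
\caption{The exponent of $1/\omega$ in $R_J(\omega)$.}\label{tab}
\begin{tabular}{cccccc}
\toprule
$\beta$&$J=1$&$J=2$&$J=3$&$J=4$&$J=5$\\
\midrule
1.25&3&1.125&0.551&0.298&0.169\\
1.50&1&0.250&0.077&0.025&0.008\\
1.75&0.333&0.042&0.006&0.0008&0.0001\\
\bottomrule
\end{tabular}
\end{table}

\section{Concluding Remarks}
When incomes may have infinite variance, no fixed number of survey rounds attains the oracle order of sample size, while a doubly logarithmic number does. The proofs of Theorems \ref{T1} and \ref{T2} use the Gini index only through \eqref{maxG} and the middle relation in \eqref{alt}. Both also hold for $\log\mu$, so the same trade-off governs estimation of a positive mean to a prescribed relative accuracy.

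We have not optimized the constants $A$ and $\Lambda$ or studied the procedures numerically, and the values given by the proofs are conservative. Under infinite variance, Theorem \ref{T4} controls the limiting coverage only within $\eps$, whereas Blanchet et al.\ (2026) obtain it exactly by monitoring every observation.

\section{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}
By rescaling incomes, we take $\mu=1$ for the population under study. The letters $c$ and $D$ denote positive constants that may change from line to line and never depend on $\omega$ or $J$. In Lemma \ref{Lplug}, and in the bounds \eqref{reach} below, they depend only on $(\beta,K)$. We use Karamata's theorems and Potter's bounds for regularly varying functions (Bingham et al., 1987, Chapter 1).

If $V_n$ is a nonnegative convex function of an average of $n$ i.i.d.\ terms, it is a reverse submartingale. Doob's inequality gives
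\begin{equation}\label{doob}
P\Bigl(\sup_{n\ge m}V_n>x\Bigr)\le EV_{\lceil m\rceil}/x .
\end{equation}
For real $n>0$, define $b_n$ by $b_n/q(b_n)=n$, and put
\[
r_n=q(b_n)=b_n/n,\qquad v_n=b_nq(b_n)=nr_n^2 .
\]
Then $r_n$ decreases, $v_n$ increases, and $r_C=\omega$. Since $q(1)\ge1/2$, we have $b_2\ge1$ and $1/2\le v_2\le2$. By \eqref{Cb}, $C\ge2$. Given $\tau\in(0,1)$, $C$ and $J$, put
\begin{equation}\label{grid}
R'=C^{(1-\tau)\tau^J/(1-\tau^J)},\qquad y_j=C^{-(\tau^j-\tau^J)/(1-\tau^J)}\quad(0\le j\le J).
\end{equation}
Then $1/C=y_0\le\dots\le y_J=1$ and $y_{j+1}=R'y_j^\tau$.

\subsection*{Supporting lemmas}

\begin{lemma}\label{Ltail}
For $V\ge0$ write $q_V(b)=E\{V^2/(V+b)\}$.

(i) $q_V(b)\asymp\int_0^\infty\min(y/b,1)P(V>y)\,dy$, with absolute constants.

(ii) Let $1<\beta<2$ and $b>0$. If $P(V>\lambda b)\le K_1\lambda^{-\beta}P(V>b)$ for all $\lambda\ge1$, then $q_V(\lambda b)\le D(\beta,K_1)\lambda^{1-\beta}q_V(b)$ for all $\lambda\ge1$.

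(iii) $w_0^2q_Z\le q\le q_Z$ and $\bar F(x)\le P(Z>x)\le\bar F(x)/w_0$.
\end{lemma}
\begin{proof}
The derivative of $y^2/(y+b)$ is $1-(1+y/b)^{-2}$, which lies between $\frac34\min(y/b,1)$ and $2\min(y/b,1)$. This gives (i). For (ii), split the integral for $q_V(\lambda b)$ at $y=b$. The lower part is at most $Dq_V(b)/\lambda$. The upper part is at most
\[
K_1bP(V>b)\int_1^\infty\min(u/\lambda,1)u^{-\beta}\,du\le D\lambda^{1-\beta}q_V(b),
\]
because $bP(V>b)\le2q_V(b)$. Part (iii) follows from $w_0Z\le Y\le Z$ and $w_0\mathbf 1(Z>x)\le\bar F_1(x)\le\mathbf 1(Z>x)$.
\end{proof}

\begin{lemma}\label{Lrate}
If $P\in\cP(\beta,K)$ and $2\le m\le n$, then
\[
b_m/b_n\le(m/n)^{1/2},\qquad r_n/r_m\le K(m/n)^\gamma,\qquad v_n/v_m\le K^2(n/m)^\rho .
\]
Also $C^{1-\rho}\le2K^2\omega^{-2}$.
\end{lemma}
\begin{proof}
Put $\lambda=b_n/b_m$. Then $n/m=\lambda q(b_m)/q(\lambda b_m)$ lies between $\lambda^\beta/K$ and $\lambda^2$. This gives the three inequalities. Finally, $C\omega^2=v_C\le K^2C^\rho v_2$.
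\end{proof}

\begin{lemma}\label{Lerr}
Let $V_i$ be a fixed function of block $i$ with $0\le V_i\le Y_i$. Then $E|\bar V_n-EV_1|\le6r_n$. Moreover,
\begin{equation}\label{lin}
\wh G_n-G=\frac{\bar\psi_n-Q_n}{\wh\mu_n},\qquad Q_n=\int_0^\infty(\wh F_n-F)^2,\qquad EQ_n\le\frac1n ,
\end{equation}
and for $m\ge2$ and $0<x\le1$,
\begin{equation}\label{maxG}
P\Bigl(\sup_{n\ge m}|\wh G_n-G|>x\Bigr)\le30\,r_m/x .
\end{equation}
Here $\bar V_n$ and $\bar\psi_n$ denote averages over the first $n$ blocks.
\end{lemma}
\begin{proof}
We have $E(Y^2;Y\le b)\le2bq(b)$ and $E(Y;Y>b)\le2q(b)$. Splitting $V_i$ according to whether $Y_i\le b_n$ gives $E|\bar V_n-EV_1|\le\sqrt2\,r_n+4r_n$.

Expanding the square gives $\wh\nu_n-\nu=2(\bar U_n-\nu)+Q_n$, and hence the identity in \eqref{lin}; compare Beare and Kaji (2026). The bound on $EQ_n$ follows from $\operatorname{Var}F_1(x)\le\bar F(x)$.

For $n\ge2$ we have $n^{-1/2}\le\sqrt2\,r_n$. Since $U_i\in[0,1]$, it follows that $E(|\bar\psi_n|+Q_n)\le9r_n$. Apply \eqref{doob} to $|\bar\psi_n|+Q_n$ at level $x/2$, and to $|\wh\mu_n-1|$ at level $1/2$.
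\end{proof}

\begin{lemma}\label{Lplug}
Let $P\in\cP(\beta,K)$ and $\omega\le1/2$.

(i) For each integer $n_1\ge1$, $\sup_{n\ge n_1}\wh C_n\le C(\Xi+\Xi')$, where $\Xi,\Xi'\ge0$, $P(\Xi>\lambda)\le D\lambda^{-2}$ and $E\Xi'\le De^{-cn_1}$.

(ii) Let $0<m\le C$ and $h\ge1$. Outside an event of probability at most $D/h$, we have $\wh C_n\ge cC(m/C)^\rho$ for every $n\ge hm$ at which all $\ell$ sub-sample means are at most $2$.
\end{lemma}
\begin{proof}
Write $\wh q_n$ and $\wh\mu$ for the empirical quantities in one sub-sample of size $n$.

(i) Call $n$ good if all sub-sample means are at least $1/2$. Let $\Xi$ be the supremum of $\wh C_n/C$ over good $n$. Suppose $n$ is good and $\wh C_n>\lambda C$, with $\lambda\ge1$. Then every sub-sample has $\wh q_n(\lambda b_C/2)>\omega/2$, and so $\wh q_n(\lambda b_C)>\omega/4$. By \eqref{doob}, \eqref{class} and independence of the sub-samples,
\[
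P(\Xi>\lambda)\le\{4q(\lambda b_C)/\omega\}^\ell\le(4K\lambda^{1-\beta})^\ell\le D\lambda^{-2}.
\]
Put $\lambda_0=(4K)^{1/(\beta-1)}$. Then $E(Y-\lambda_0)_+\le q(\lambda_0)\le1/4$. Hoeffding's inequality for $\min(Y,\lambda_0)$ shows that $n$ is bad with probability at most $\ell e^{-cn}$. By \eqref{Cb}, $\wh C_n\le n/\omega^2\le2nC$ always. Take $\Xi'=\sum_{n\ge n_1}2n\mathbf 1(n\text{ is bad})$.

(ii) Put $B_0=(16K\lambda_0)^{1/\gamma}$. Replacing $m$ by $\min(m,C/B_0)$ only changes $c$, so assume $m\le C/B_0$. If $m<2$, the claim follows from $\wh C_n\ge1/(2\omega^2)\ge cC^{1-\rho}$.

Let $m\ge2$. Lemma \ref{Lrate} gives $r_m\ge16\lambda_0\omega$. Put $t=b_m$ and $V=\min(Y^2/t^2,1)$. Splitting at $Y=\lambda_0t$ and using \eqref{class},
\[
q(t)\le\lambda_0t\,EV+2q(\lambda_0t)\le\lambda_0t\,EV+q(t)/2 .
\]
Hence $EV\ge1/(2\lambda_0m)$. Apply \eqref{doob} to $(\bar V_n-EV)^2$. Outside probability $4/(hmEV)\le8\lambda_0/h$, we have $\bar V_n\ge EV/2$ for all $n\ge hm$, and then
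\[
\wh q_n(t)\ge t\bar V_n/2\ge r_m/(8\lambda_0)\ge2\omega .
\]
If $\wh\mu\le2$, the root $\wh b$ of $\wh q_n(\wh b)=\omega\wh\mu$ is therefore at least $t$. The solution of \eqref{C} in this sub-sample is
\[
\frac{\wh b\,\wh q_n(\wh b)}{(\omega\wh\mu)^2}\ge\frac{t\,\wh q_n(t)}{4\omega^2}\ge\frac{v_m}{32\lambda_0\omega^2}=\frac{C\,v_m}{32\lambda_0v_C}\ge cC(m/C)^\rho .
\]
A union bound over the sub-samples completes the proof.
\end{proof}

For an increasing function $\varphi$, let $P^\varphi$ be the population obtained from $P$ by replacing each income $x$ by $\varphi(x)$. This leaves the strata, clusters, sub-strata and weights unchanged.

\begin{lemma}\label{Lalt}
Let $1<\beta<2$. Put $\chi_u(x)=x$ for $x\le u$, and consider two cases:

(a) $\bar F(x)\sim c'x^{-\beta}$, and $\chi_u(x)=2u-u^2/x$ for $x>u$;

(b) $P\in\cD_\beta$, and $\chi_u(x)=u^\delta x^{1-\delta}$ for $x>u$, with a fixed $\delta\in(0,1/4)$.

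\noindent Let $P_n=P^{\chi_u}$ with $u=b_n$. There is $\tau\in(0,1)$, equal to $\rho$ in case (a), such that for all large real $n$ and all small $\omega$,
\begin{equation}\label{alt}
P(Z>b_n)\le D/n,\qquad G(P)-G(P_n)\asymp r_n,\qquad C(P_n,\omega)\le DC(n/C)^\tau ,
\end{equation}
where $C=C(P,\omega)$. In case (a), also $C^{1-\rho}\asymp\omega^{-2}$.
\end{lemma}
\begin{proof}
Put $p(u)=P(Z>u)$. In both cases $p$ and $\bar F$ are comparable to a regularly varying function of index $-\beta$. Lemma \ref{Ltail} and Karamata's theorem give $q(u)\asymp up(u)$, which proves the first claim.

Use the subscript $u$ for quantities under $P^{\chi_u}$. We have $0\le x-\chi_u(x)\le x\mathbf 1(x>u)$, and $x-\chi_u(x)\ge cu$ for $x\ge2u$. Thus $1-\mu_u\asymp u\bar F(u)\asymp r_n$. Since $\bar F_u\le\bar F$, with equality on $[0,u]$, we get $0\le\nu-\nu_u\le2\bar F(u)(1-\mu_u)$. The second claim follows from
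\[
G-G_u=\{\nu(1-\mu_u)-(\nu-\nu_u)\}/\mu_u .
\]

For the third claim, take $n$ so large that $\mu_u\ge1/2$. In case (a), $q(u)\asymp u^{1-\beta}$, so $b_n\asymp n^{1/\beta}$ and $C^{1-\rho}\asymp\omega^{-2}$. By \eqref{Cb},
\[
C(P_n,\omega)\le4\omega^{-2}E\min(Z,2u)^2\le D\omega^{-2}u^{2-\beta}\le DC^{1-\rho}n^\rho .
\]

In case (b), $q$ and $r_n$ are regularly varying, with indices $1-\beta$ and $-\gamma$. If $n\ge C$, then $q_u\le q$ gives $C(P_n,\omega)\le C(P,\omega/2)\le DC$. Let $n\le C$, and choose $\beta'$ with $\beta<\beta'<\min\{2,\beta/(1-\delta)\}$. For $\lambda\ge1$, Potter's bound gives
\[
P\{\chi_u(Z)>\lambda u\}=p(\lambda^{1/(1-\delta)}u)\le D\lambda^{-\beta'}p(u).
\]
By Lemma \ref{Ltail}, $q_u(\lambda u)\le D\lambda^{1-\beta'}r_n$. This is at most $\omega/2$ for $\lambda=(2Dr_n/\omega)^{1/(\beta'-1)}$. Hence
\[
C(P_n,\omega)\le2\lambda u/\omega\le Dn(r_n/r_C)^{\beta'/(\beta'-1)} .
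\]
Since $\gamma\beta'/(\beta'-1)<1$, Potter's bound makes this at most $Dn(C/n)^{1-\tau}$ for some $\tau\in(0,1)$.
\end{proof}

\begin{lemma}\label{Lchain}
In the setting of Lemma \ref{Lalt}, fix $\alpha_1\in(0,1)$, $\eps>0$ and $n_0\ge1$. There are $c,\omega_0>0$ such that the following holds for all $\omega\le\omega_0$ and $J\ge1$. Suppose a procedure has coverage at least $1-\alpha_1$ and $EN\le MC(P_n,\omega)$ under every $P_n$ with $n\ge n_0$. If $M\le cR'$, with $R'$ as in \eqref{grid}, then $P(T\le J)\le\alpha_1+\eps$.
\end{lemma}
\begin{proof}
Increase $n_0$ so that \eqref{alt} holds for $n\ge n_0$. Couple $P$ and $P_n$ by transforming the same incomes. An event determined by the randomization and the first $\lfloor m\rfloor$ blocks then has probabilities under $P$ and $P_n$ that differ by at most $Dm/n$.

\emph{Step 1: the procedure must reach a multiple of $C$.} Fix an integer $L\ge2$ with $L\alpha_1/(L-1)\le\alpha_1+\eps/4$. For $i=1,\dots,L$, define $t_i$ by $r_{t_i}=\lambda^i\omega$. If $\lambda$ is a large constant and $\omega$ is small, \eqref{alt} shows that the values $G(P_{t_i})$ are more than $\omega$ apart. Since $P$ belongs to some class \eqref{class}, Lemma \ref{Lrate} gives $t_i\ge cC$. Thus, for $\sigma\in(0,1)$,
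\[
P\{N\le\sigma C,\ G(P_{t_i})\notin I\}\le\alpha_1+D\sigma .
\]
The interval $I$ misses at least $L-1$ of these values. Summing over $i$ gives $(L-1)P(N\le\sigma C)\le L(\alpha_1+D\sigma)$. Fix $\sigma$ so small that $P(N\le\sigma C)\le\alpha_1+\eps/2$.

\emph{Step 2: it cannot do so in $J$ stages.} Set $N_0=0$, and $N_j=N$ for $j>T$. Put $\Theta=4^{1/(1-\tau)}$ and $m_j=\sigma Cy_j\Theta^{J-j}$. For $0\le j<J$, the event
\[
E_j=\{N_j\le m_j,\ N_{j+1}>m_{j+1}\}
\]
is determined by the randomization and the first $\lfloor m_j\rfloor$ blocks. Let $B\ge1$, and compare $P$ with $P_n$ for
\[
n=n_0B\,Cy_j(2\Theta)^{J-j}\ge n_0 .
\]
Markov's inequality under $P_n$, together with \eqref{alt} and $y_{j+1}=R'y_j^\tau$, gives
\[
P(E_j)\le\frac{Dm_j}{n}+\frac{DMC(n/C)^\tau}{m_{j+1}}
\le D\,2^{-(J-j)}\Bigl(\frac1B+\frac{B\Theta M}{\sigma R'}\Bigr).
\]
Choose $B$ large and then $c$ small, so that $\sum_jP(E_j)\le\eps/2$ whenever $M\le cR'$. Outside these events, $N_J\le m_J=\sigma C$. Therefore $P(T\le J)\le P(N\le\sigma C)+\eps/2$.
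\end{proof}

\begin{lemma}\label{Lclosed}
Fix a population $P_0$, a width, a procedure, and constants $M,\alpha_1$. Let $\varphi_i,\varphi$ be increasing functions with values in $(0,x]$ at each $x>0$, and suppose $\varphi_i=\varphi$ on $[0,u_i]$, where $u_i\to\infty$. If either of the following properties holds under every $P_0^{\varphi_i}$, it holds under $P_0^\varphi$:

(i) $EN\le MC$ and the coverage is at least $1-\alpha_1$;

(ii) $N\le MC$ with probability at least $1/2$.

\noindent Here $C$ is the benchmark of the population in question.
\end{lemma}
\begin{proof}
Write $P^{(i)}=P_0^{\varphi_i}$ and $P=P_0^\varphi$. By dominated convergence, $\mu$, $\nu$ and $q$ converge, and hence $G_i\to G$ and $C_i\to C$. The laws of any fixed number of blocks converge in total variation.

For (i), Fatou's lemma applied to $\sum_{n\ge0}P^{(i)}(N>n)$ gives $EN\le MC$. Since $I$ is closed, for each $n$,
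\[
1-\alpha_1\le\limsup_iP^{(i)}(G_i\in I)\le P(G\in I)+P(N>n).
\]
Let $n\to\infty$. For (ii), we get $P(N\le MC+\eta)\ge1/2$ for every $\eta>0$. Let $\eta\to0$.
\end{proof}

\begin{lemma}\label{Lstable}
Let $P\in\cD_\beta$ with $1<\beta\le2$.

(i) The functions $q(b)$, $r_n$ and $C(P,\omega)$ are regularly varying, with indices $1-\beta$, $1/\beta-1$ and $-\beta/(\beta-1)$. Moreover, $\sum_{i\le n}\psi_i/(\kappa b_n)$ and $(\wh G_n-G)/(\kappa r_n)$ both converge in law to $\zeta_\beta$, and $\kappa r_{C^*}\sim\omega/(2z_\beta)$.

(ii) There is a least integer $K^*\ge2$ with $P\in\cP(1+1/K^*,K^*)$, and $\beta\ge1+1/K^*$. For a single group of $g\to\infty$ blocks, $\wh\beta\to\beta$ and $\wh\kappa\to\kappa$ in probability, and $P(\wh K\in\{K^*,K^*+1\})\to1$.
\end{lemma}
\begin{proof}
(i) The function $E(Y^2;Y\le b)$ is regularly varying with index $2-\beta$ (Feller, 1971, Section XVII.5), and $q$ is its Stieltjes transform. By Karamata's theorem, $bq(b)$ is asymptotic to a positive multiple of it. The statements on regular variation follow, and so does the one on $r_{C^*}$.

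If $EY^2<\infty$, then $\kappa^2b_n^2\sim n\xi^2$, and the central limit theorem applies to $\sum\psi_i$. Otherwise $b_n/\sqrt n\to\infty$, so the bounded terms $U_i$ are negligible. By the stable limit theorem, $\sum_{i\le n}(Y_i-1)/b_n$ converges to a centered stable law without negative jumps. Its Laplace exponent is
\[
\lim_n nE(e^{-tY/b_n}-1+tY/b_n)=c_0t^\beta .
\]
Integrate against $e^{-t}dt$, using the dominating function $D(t+t^2)$. This gives $c_0\Gamma(\beta+1)=nq(b_n)/b_n=1$. The limit for $\wh G_n$ now follows from \eqref{lin}.

(ii) Potter's bound shows that $K^*$ exists. Letting $b\to\infty$ and then $\lambda\to\infty$ in \eqref{class} gives $\beta\ge1+1/K^*$.

We have $y^2/(y+b)=y-by/(y+b)$, and the last term is monotone in $y$ with values in $[0,b]$. Hence $|\wh q(b)-q(b)|\le|\wh\mu-1|+b\Delta_g$, where $\Delta_g=O_P(g^{-1/2})$ is the Kolmogorov distance between the empirical and true laws of $Y$. Also $\wh\mu-1=O_P(r_g)$ is polynomially small, and $q(b)\ge1/(1+b)$. So $\wh q/q\to1$ in probability, uniformly on $(0,4\log g]$. This gives $\wh\beta\to\beta$.

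For each integer $2\le K<K^*$, the defining inequality fails strictly at some fixed $b>1$ and $\lambda$, and this failure is detected with probability tending to one. For $K=K^*+1$, the inequality holds with the spare factor $(K^*+1)/K^*$. This factor absorbs the errors in $\wh q$ and $\wh\mu$, because $q(\lambda b)/q(b)\le b^{-1}q(\lambda)/q(1)$ for $b<1$.

Finally, $|\wh U_i-U_i|\le\int|\wh F_g-F|\to0$, so $|\wh\psi_i-\psi_i|\le o_P(1)(Y_i+1)$ uniformly in $i$. Also $\sum\psi_i^2/\sum Y_i^2\to\kappa^2$ by the strong law. When $EY^2=\infty$, this uses the boundedness of $\psi_i-\kappa Y_i$.
\end{proof}

\subsection*{Proofs of the theorems}

\noindent\textbf{Proof of Theorem \ref{T1}.} \emph{(i)} We show that, for $B\ge1$ and $A\ge DB$,
\begin{equation}\label{reach}
EN\le DARC,\qquad P(n_T<BC)\le D/B+Dn_1^{-\gamma}.
\end{equation}
The first bound follows from $N\le\ell(n_1+1+2AR\sup_{n\ge n_1}\wh C_n)$, \eqref{Cb} and Lemma \ref{Lplug}(i).

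For the second, use \eqref{grid} with $\tau=\rho$. Since $\rho^J/(1-\rho^J)\le\rho/(1-\rho)$, Lemma \ref{Lrate} gives $R\ge cR'$. Put
\[
\theta=2^{-1/(1-\rho)},\qquad m_j=Cy_j\theta^{J-j},\qquad h_j=B2^{J-j},
\]
and note that $\theta^\rho=2\theta$. Consider the event that all sub-sample means are at most $2$ for all $n\ge n_1$, and that the conclusion of Lemma \ref{Lplug}(ii) holds for each pair $(m_j,h_j)$ with $1\le j<J$. Its complement has probability at most
\[
6\ell r_{n_1}+\sum_jD/h_j\le Dn_1^{-\gamma}+D/B .
\]

Set $n_j=n_T$ for $j>T$. Then $n_{j+1}\ge AR\,\wh C_{n_j}$ for $1\le j<J$, whether or not the procedure has stopped. On the event above, we prove by induction that $n_j\ge h_jm_j$ for $1\le j\le J$. The inequality
\[
n_{j+1}\ge cAR\,C(m_j/C)^\rho
\]
holds for $j=0$, because $n_1\ge AR/\omega^2\ge cARC^{1-\rho}$ and $m_0\le1$. For $j\ge1$ it follows from the induction hypothesis and Lemma \ref{Lplug}(ii). In either case,
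\[
n_{j+1}\ge cACy_{j+1}(2\theta)^{J-j}=(2\theta cA/B)\,h_{j+1}m_{j+1}\ge h_{j+1}m_{j+1}.
\]
Thus $n_T=n_J\ge BC$, which proves \eqref{reach}.

By \eqref{reach}, \eqref{maxG} and Lemma \ref{Lrate},
\[
P(G\notin I)\le D/B+DA^{-\gamma}+60\,r_{BC}/\omega\le DB^{-\gamma}.
\]
Choose $B$ so that this is at most $\alpha$, and then fix $A$.

\emph{(ii)} Let $P_0$ be a population in which every cluster has $k$ households in each sub-stratum. One affluent household has an income with tail $x^{-\beta}$, $x\ge1$, and all other incomes equal $1$. Let $\Phi$ be the set of concave, strictly increasing functions $\varphi$ on $[0,\infty)$ with $\varphi(x)=x$ on $[0,1]$.

We first check that all $P_0^\varphi$ with $\varphi\in\Phi$ lie in one class $\cP(\beta,K_0)$. Their means are at least $1$. Let $b\ge1$ satisfy $P_0\{\varphi(Z)>b\}>0$, and put $z=\varphi^{-1}(b)\ge1$. Concavity gives $\varphi(\lambda z)\le\lambda b$ for $\lambda\ge1$, so
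\[
P_0\{\varphi(Z)>\lambda b\}\le P_0(Z>\lambda z)\le d\lambda^{-\beta}P_0\{\varphi(Z)>b\}.
\]
The resulting tail inequality is trivial for the other $b\ge1$. Lemma \ref{Ltail} now gives $K_0$.

The functions $\chi_u$ of Lemma \ref{Lalt}(a) belong to $\Phi$ for $u\ge1$. Apply Lemma \ref{Lchain} to $P_0$, with $\alpha_1=\alpha$, $\eps<1-\alpha$ and $M$ equal to the supremum in the theorem. Since $T\le J$ always, we must have $M>cR'$. Finally, $R'\ge cR_J(\omega)$ uniformly in $J$, because $C^{1-\rho}\asymp\omega^{-2}$. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{T2}.} Take $P_0$ and $\Phi$ as above, and give $\Phi$ the metric
\[
\operatorname{dist}(\varphi,\varphi')=1/\sup\{u:\varphi=\varphi'\text{ on }[0,u]\}.
\]
A Cauchy sequence is eventually constant on each bounded interval, so $\Phi$ is complete. For $i\ge2$, let $\Phi_i$ be the set of $\varphi$ such that, under $P_0^\varphi$ and for all $\omega\le1/i$, the coverage is at least $1-\alpha-\eps/2$ and $EN\le iM(\omega)C$.

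These sets cover $\Phi$ by hypothesis, and they are closed by Lemma \ref{Lclosed}. By Baire's theorem, some $\Phi_i$ contains every member of $\Phi$ that agrees with a certain $\varphi_0$ on a certain interval $[0,u_0]$, where $u_0\ge1$.

Let $\varphi$ continue $\varphi_0$ affinely beyond $u_0$, with slope equal to its left derivative there. This slope is positive, so $P=P_0^\varphi$ has $\bar F(x)\sim c'x^{-\beta}$. For $u\ge\varphi(u_0)$, the function $\chi_u\circ\varphi$ belongs to $\Phi_i$, where $\chi_u$ is as in Lemma \ref{Lalt}(a). Lemma \ref{Lchain} therefore applies to $P$, with $\alpha_1=\alpha+\eps/2$, tolerance $\eps/2$ and $M=iM(\omega)$. As before, $R'\ge cR_J(\omega)$. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{T3}.} It suffices to find, for small $\omega$, a population $P'\in\cP(\beta,4^dK)$ with $|G(P')-G(P)|>\omega$ and Kullback--Leibler divergence at most $D/C$ per block. Indeed, $I$ cannot contain both indices. Pinsker's inequality then gives $P(N\le\sigma C)\le2\alpha+D\sqrt\sigma$, which is below one for a small constant $\sigma$.

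Suppose $EY^2=\infty$. Write $Y=\sum_{l=1}^dY^{(l)}$, with one term for each cluster. Put $f_l=Y^{(l)}/(Y^{(l)}+b)$, and tilt the law of record $l$ by the density $(1+f_l)/(1+Ef_l)$. The block density lies in $[2^{-d},2^d]$ and the mean does not decrease. Hence the tilted population $P'$ is in $\cP(\beta,4^dK)$. Using $\max_lY^{(l)}\ge Y/d$ and $\sum_lEf_l\le1/b$,
\[
\mu'-1=\sum_l\frac{\operatorname{Cov}(Y^{(l)},f_l)}{1+Ef_l}\ge\frac12\Bigl\{\frac{q(b)}{d^2}-\frac1b\Bigr\}.
\]
The total variation distance per block is at most $\sum_lEf_l\le1/b$, so $|\nu'-\nu|\le(1+\mu')/b$. Since $bq(b)\to\infty$, we obtain $G(P')-G(P)\ge cq(b)$ for large $b$. The divergence per block is at most $\sum_lEf_l^2\le dq(b)/b$. Take $b=b_{\eta C}$, where $\eta$ is a small constant. Lemma \ref{Lrate} gives $cq(b)\ge c\eta^{-\gamma}\omega/K>\omega$, and the divergence is at most $d/(\eta C)$.

Suppose $EY^2<\infty$, so that $C\asymp\omega^{-2}$. Write $\psi_1$ as a sum of independent centered cluster terms $\psi^{(l)}$. Tilt record $l$ by $1+tf_l$, where $f_l=\operatorname{sign}\psi^{(l)}-E\operatorname{sign}\psi^{(l)}$. Then $\mu$ is linear and $\nu$ is quadratic in $t$, and the derivative of $G$ at $t=0$ is $\sum_lE|\psi^{(l)}|>0$. Take $t$ to be a large constant multiple of $\omega$. The divergence is $O(\omega^2)$. Both the density and the mean tend to one, so $P'\in\cP(\beta,4K)$ for small $\omega$. \qed

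\medskip
\noindent\textbf{Proof of Theorem \ref{T4}.} \emph{The pilot.} By Lemma \ref{Lstable}(ii), there are $\delta_g\to0$ such that, for large $g$, a single group satisfies
\[
|\wh\beta-\beta|\le\delta_g,\qquad|\wh\kappa-\kappa|\le\delta_g,\qquad\wh K\in\{K^*,K^*+1\}
\]
with probability at least $3/4$. By Hoeffding's inequality, the medians satisfy these conditions outside probability $e^{-g/8}$. Because of the safeguard, this exceptional event contributes $o(1)$ to $EN$.

To bound the sample size, we may therefore condition on the pilot. We treat $\wh K=K$ as fixed, with $P\in\cP(1+1/K,K)$, and $\wh\beta\to\beta$ and $\wh\kappa\to\kappa$ as deterministic. In this proof, $\gamma$ and $\rho$ belong to this class, and $c,D$ depend only on $(K,\alpha)$. The choice of $J$ gives $R\le e^{2/(1-\rho)}$, and $T\le J+2$ gives the claim about stages. Put $C'=C(P,\omega')$. By regular variation,
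\begin{equation}\label{extra}
\Lambda^{\wh\beta/(\wh\beta-1)}C'\sim C^*,\qquad\text{so}\quad C'\le\{1+o(1)\}\Lambda^{-2}C^*\quad\text{for }\Lambda\ge1 .
\end{equation}
We first ignore the ceiling $\exp(\omega^{-1/4})$.

\emph{Sample size.} Let $\eta\in(0,1/100)$ and $b^\pm=(1\pm\eta)b_{C'}$. Then $q(b^\pm)/\omega'\to(1\pm\eta)^{1-\beta}$. These limits differ from $1$ by at least $c\eta$, since $\beta-1\ge1/K$. By Lemmas \ref{Lrate} and \ref{Lerr} and by \eqref{doob}, all sub-samples satisfy
\[
\sup_{n\ge BC'}|\wh q_n(b^\pm)-q(b^\pm)|\le c\eta\omega'/2
\]
outside probability $DB^{-\gamma}/\eta$. Their means tend to $1$, uniformly over $n\ge BC'$. So, outside a further probability $o(1)$, every root of $\wh q_n(b)=\omega'\wh\mu$ with $n\ge BC'$ lies between $b^-$ and $b^+$. If $A\ge DB$, \eqref{reach} now gives
\[
\limsup P(|\wh C/C'-1|>2\eta)\le DB^{-\gamma}/\eta .
\]
By Lemma \ref{Lplug}(i),
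\[
\limsup E|\wh C/C'-1|\le2\eta+D(B^{-\gamma}/\eta)^{1/2}.
\]

Given $K$ and $\eta$, choose $B$ so that the right side is at most $3\eta$, and then fix $A\ge DB$. Step 2 of the procedure costs at most $DAC'$ blocks on average. Choose $\Lambda\ge1$ so that $DA\Lambda^{-2}\le\eta$ and $3\ell Ae^{2/(1-\rho)}\Lambda^{-2}\le1/2$. The pilot has size $o(C^*)$, so \eqref{extra} gives
\begin{equation}\label{L1}
\limsup E|N/C^*-1|\le4\eta .
\end{equation}
Since $C^*$ grows polynomially, the ceiling is reached with probability $o(1)$. It only reduces $N$, so \eqref{L1} is unaffected. We shall take $\eta=\eta(K)$ decreasing in $K$. Then \eqref{L1} holds unconditionally with $\eta=\eta(K^*)$.

\emph{Coverage.} Outside probability $4\sqrt\eta+o(1)$, $N$ lies in the window $|n/C^*-1|\le\sqrt\eta$, whose length is $m\sim2\sqrt\eta\,C^*$. We have $E|\sum_{i\le m}\psi_i|\le\{6\kappa+o(1)\}b_m$. This follows from Lemma \ref{Lerr} if $EY^2=\infty$, and from $\xi\sqrt m\sim\kappa b_m$ otherwise. Also $b_m\le D\eta^{1/4}b_{C^*}$ by Lemma \ref{Lrate}.

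By Doob's inequality for the partial sums of the $\psi_i$, their oscillation over the window is at most $\eta^{1/8}\kappa b_{C^*}$, outside probability $D\eta^{1/8}+o(1)$. Off these exceptional events, \eqref{doob}, \eqref{lin} and Lemma \ref{Lstable}(i) give
\[
\frac{2z_\beta(\wh G_N-G)}{\omega}=\frac{C^*}{N}\{\zeta^{(\omega)}+\Delta+o_P(1)\},\qquad|\Delta|\le\eta^{1/8},
\]
where $\zeta^{(\omega)}=\sum_{i\le C^*}\psi_i/(\kappa b_{C^*})$ converges in law to $\zeta_\beta$.

The characteristic function of $\zeta_\beta$ is continuous in $\beta$ and has modulus $\exp\{-|t|^\beta|\cos(\pi\beta/2)|/\Gamma(\beta+1)\}$. So the densities of $\zeta_\beta$ and the quantiles $z_\beta$ are bounded uniformly over $\beta\in[1+1/K^*,2]$. The limiting coverage error is thus at most $D\eta^{1/8}$. Choose $\eta(K)$ so that this bound and $4\eta$ are at most $\eps$. This specifies $A$ and $\Lambda$.

\emph{Finite variance.} In each sub-sample, the solution of \eqref{C} equals $\wh b\,\wh q_n(\wh b)/(\omega'\wh\mu)^2$, where $\wh b\ge\wh\mu/(2\omega')\to\infty$. For any fixed $t$, the numerator eventually lies between $t\wh q_n(t)$ and the sample mean of $Y^2$. The strong law, followed by $t\to\infty$, gives $\sup_{n\ge n_1}|\wh C_n/C'-1|\to0$ in probability.

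With probability tending to one, rule \eqref{rule} therefore stops by its second stage, having used at most $3\ell ARC'$ blocks. This is at most $\{1/2+o(1)\}C^*$. Hence $P(T\le4)\to1$ and $N/C^*\to1$ in probability. Lemma \ref{Lplug}(i) upgrades this to convergence in mean. The coverage argument now applies with $\eta$ arbitrarily small. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{T5}.} Let $P_0$ be as in the proof of Theorem \ref{T1}(ii). Let $\mathcal E$ be the set of measurable $e:(0,\infty)\to[1/2,1]$ with $e=1$ on $(0,1]$ and $e(x)\to1$ as $x\to\infty$. It is complete under the metric
\[
\sup|e-e'|+1/\sup\{u:e=e'\text{ on }(0,u]\}.
\]
Put $\varphi_e(x)=\exp\int_1^xe(t)\,dt/t$, so that $\varphi_e(x)\le x$.

We claim that $P_0^{\varphi_e}\in\cD_\beta$. The function $\varphi_e$ is increasing and regularly varying with index $1$. Hence $\varphi_e(ty)/\varphi_e(y)\to t$ uniformly for $0\le t\le1/w_0$. It follows that $\sum_hW_{1h}\varphi_e(X_{1h})/\varphi_e(Y_1)\to1$ uniformly as $Y_1\to\infty$. Under $P_0$, the tail of $Y_1$ is regularly varying with index $-\beta$. The same is then true of $\varphi_e(Y_1)$ and of the transformed block mean, which proves the claim.

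For part (i), let $\mathcal E_i$ be the set of $e$ such that property (i) of Lemma \ref{Lclosed} holds under $P_0^{\varphi_e}$ for all $\omega\le1/i$, with $M=i$ and $\alpha_1=\alpha+\eps/2$. For part (ii), suppose such a family of procedures exists, and use property (ii) of that lemma instead.

In either case the $\mathcal E_i$ are closed, and they cover $\mathcal E$ because $C^*/C$ does not depend on $\omega$. By Baire's theorem there are $i$, $e_0$, $u_0$ and $\delta\in(0,1/4)$ such that $\mathcal E_i$ contains every $e\in\mathcal E$ with $e=e_0$ on $(0,u_0]$ and $|e-e_0|\le\delta$. Put $\varphi=\varphi_{e_0}$ and $P=P_0^\varphi$. For large $u$ and any $u'>u$, the function
\[
e=e_0\cdot\{1-\delta\mathbf 1(u<\varphi<u')\}
\]
belongs to $\mathcal E_i$. Moreover, $\varphi_e=\chi_u\circ\varphi$ on $[0,\varphi^{-1}(u')]$, with $\chi_u$ as in Lemma \ref{Lalt}(b). Let $u'\to\infty$. By Lemma \ref{Lclosed}, the property defining $\mathcal E_i$ holds under all the populations $P_n$ of Lemma \ref{Lalt}(b) with $n$ large.

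\emph{(i)} Apply Lemma \ref{Lchain} with $M=i$ and tolerance $\eps/2$. Since $C\ge1/(2\omega^2)$, the condition $i\le cR'$ holds for small $\omega$ when $J=\lfloor c_1\log\log(1/\omega)\rfloor$ and $0<c_1<1/\log(1/\tau)$. This proves (i).

\emph{(ii)} Take $n=\eta C$, with the constant $\eta$ so small that \eqref{alt} gives $iC(P_n,\omega)\le C^*/2$. Here $C^*$ is the oracle size of $P$. Then $P_n(N\le C^*/2)\ge1/2$.

Under both $P$ and $P_n$, the single random income in a record has density $\beta H(x)/\{x\tilde e(x)\}$ on $x>1$. Here $H$ is its tail function, and $\tilde e(x)\in[1/2,1]$ is the elasticity of the transformation at the preimage of $x$. The two densities agree below $b_n$, and the tail is smaller under $P_n$. So the likelihood ratio of a record equals $1$ below $b_n$ and is at most $2$ above it. Its second moment under $P$ is at most $1+D/n$.

For the first $\lfloor C^*/2\rfloor$ blocks, the second moment of the likelihood ratio is thus at most $(1+D/n)^{dC^*/2}$, which is bounded as $\omega\to0$. The Cauchy--Schwarz inequality gives $\liminf P(N\le C^*/2)>0$. This contradicts $N/C^*\to1$ under $P$. \qed

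\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Atkinson, A.B., Piketty, T., Saez, E., 2011. Top incomes in the long run of history. \emph{J. Econ. Lit.} 49, 3--71.

Bahadur, R.R., Savage, L.J., 1956. The nonexistence of certain statistical procedures in nonparametric problems. \emph{Ann. Math. Statist.} 27, 1115--1122.

Beare, B.K., Kaji, T., 2026. The integrated quantile process under heavy tails. arXiv:2612.17959.

Bingham, N.H., Goldie, C.M., Teugels, J.L., 1987. \emph{Regular Variation}. Cambridge University Press.

Blanchet, J., Glynn, P., Yang, W., 2026. Extending subsampling to sequential stopping. arXiv:2609.00717.

Chow, Y.S., Robbins, H., 1965. On the asymptotic theory of fixed-width sequential confidence intervals for the mean. \emph{Ann. Math. Statist.} 36, 457--462.

Dagum, P., Karp, R., Luby, M., Ross, S., 2000. An optimal algorithm for Monte Carlo estimation. \emph{SIAM J. Comput.} 29, 1484--1496.

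Dang, T., Lee, J.C.H., Song, M., Valiant, P., 2023. Optimality in mean estimation: beyond worst-case, beyond sub-Gaussian, and beyond $1+\alpha$ moments. arXiv:2311.12784.

Darku, F.B., Konietschke, F., Chattopadhyay, B., 2020. Gini index estimation within pre-specified error bound: application to Indian household survey data. \emph{Econometrics} 8, 26.

Dembo, A., Peres, Y., 1994. A topological criterion for hypothesis testing. \emph{Ann. Statist.} 22, 106--117.

Feller, W., 1971. \emph{An Introduction to Probability Theory and Its Applications}, Vol. II, 2nd ed. Wiley.

Fontanari, A., Taleb, N.N., Cirillo, P., 2018. Gini estimation under infinite variance. \emph{Physica A} 502, 256--269.

Gao, Z., Han, Y., Ren, Z., Zhou, Z., 2019. Batched multi-armed bandits problem. \emph{Adv. Neural Inf. Process. Syst.} 32.

Hall, P., 1981. Asymptotic theory of triple sampling for sequential estimation of a mean. \emph{Ann. Statist.} 9, 1229--1238.

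Hammouda, I., Minsker, S., Ndaoud, M., 2026. Sub-Gaussian confidence intervals for heavy-tailed data: characterizing the limits of inference. arXiv:2610.15799.

Klass, M.J., 1976. Toward a universal law of the iterated logarithm, Part I. \emph{Z. Wahrsch. Verw. Gebiete} 36, 165--178.

Mason, D.M., 2004. \emph{Sequential Analysis}, doi:10.1081/SQA-120034108.

Nemirovski, A.S., Yudin, D.B., 1983. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley.

Perchet, V., Rigollet, P., Chassang, S., Snowberg, E., 2016. Batched bandit problems. \emph{Ann. Statist.} 44, 660--681.

Romano, J.P., Wolf, M., 1999. Subsampling inference for the mean in the heavy-tailed case. \emph{Metrika} 50, 55--69.

Shivam, Chattopadhyay, B., Hazra, N.K., 2026. Asymptotically optimal sequential confidence interval for the Gini index under complex household survey design with sub-stratification. arXiv:2602.21579.

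Stein, C., 1945. A two-sample test for a linear hypothesis whose power is independent of the variance. \emph{Ann. Math. Statist.} 16, 243--258.

\endgroup
\end{document}
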